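# A Short Proof of the Asymptotic Optimality of MEC for the Linear Discriminant Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the theorem of Hyodo and Kubokawa that their variable selection criterion MEC asymptotically attains the least conditional misclassification error among the candidate sets. As in their work, there are two normal groups with equal priors, a common covariance matrix and bounded Mahalanobis distance, and $p/n\to c_0<1$. The proof uses no stochastic expansion and no moment estimate for the error rate. It allows $e^{o(n)}$ candidates instead of polynomially many. One constant in MEC appears with two different values in their discussion paper, and we treat both. For one value, no further condition is needed. For the value displayed in the derivation of MEC, we assume that only $o(\sqrt n)$ candidates consist of a single variable, and we show that the theorem is false if this condition is dropped.

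*Key words and phrases:* asymptotic optimality, chi-square distribution, high dimension, linear discriminant analysis, misclassification error, variable selection.

## 1 Introduction

We are concerned with the choice of variables for discriminating between two populations $\Pi_i:\mathcal N_p(\mu_i,\Sigma)$, $i=1,2$, with equal prior probabilities. Independent samples of sizes $N_1$ and $N_2$ give the means $\bar x_1,\bar x_2$ and the pooled covariance matrix $S$, which has $n=N_1+N_2-2$ degrees of freedom. Let $\mathcal J$ be a nonrandom family of nonempty subsets of $\{1,\dots,p\}$, possibly depending on $n$. For $j\in\mathcal J$, let $L(j)$ be the error probability, given the samples, of the linear discriminant rule based on the variables in $j$. A selection $\hat j$ is called asymptotically optimal, following Li (1987), if

$$
\frac{L(\hat j)}{\min_{j\in\mathcal J}L(j)}\xrightarrow{p}1. \tag{1.1}
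$$

Selection by an estimated error rate was studied for fixed $p$ by McLachlan (1976) and Fujikoshi (1985). Approximations to the error rate for $p$ comparable with $n$ go back to Deev (1970) and Raudys (1972). For a single set of variables, the limit of the conditional error was also studied by El Karoui and Kösters (2011) and Wang and Jiang (2018).

Hyodo and Kubokawa (2013), hereafter HK, introduced the *Misclassification Error Criterion* (MEC). Their Theorem 3.2 asserts (1.1) for its minimizer when, for some fixed $m$,

$$
\text{(C1)}\qquad \sum_{j\in\mathcal J}\{2\sqrt n\,R(j)\}^{-2m}\to0,\qquad R(j)=\mathrm E[L(j)].
$$

They represent $L(j)$ by nine independent variables, expand it stochastically, and use the expansions to estimate $2m$-th moments. Our references to their formulas, and our comments on them, concern the discussion paper only.

We prove optimality by showing that, uniformly in $j$,

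$$
L(j)=\min\{\mathrm{MEC}(j),1/2\}+o_p(1).
$$

The discriminant function is a difference of two squared Mahalanobis distances. Thus every random quantity in $L(j)$ comes from a quadratic form in a normal vector independent of $S$, and one lemma handles them all. No joint distribution is needed, and $R(j)$ is never approximated. The truncation at $1/2$ takes care of sets that carry almost no information, where the leading variance term in HK's expansions degenerates.

The closest precedent for our method is Leeb (2008). He combined chi-square identities of Breiman and Freedman (1983) with exponential tail bounds and Bonferroni's inequality to compare exponentially many regression models. We borrow this device. The Wishart identities that we use are classical. They also underlie Fujikoshi (2000) and HK's Lemma 6.1, and we include their proof.

Our result, Theorem 3.1, holds in HK's asymptotic framework with (C1) weakened to $\log\sharp(\mathcal J)=o(n)$. For one of the two versions of MEC described in Section 2.2, it requires that $\mathcal J$ contain $o(\sqrt n)$ singletons. This requirement cannot be omitted, even under (C1).

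The paper proceeds as follows. Section 2 describes the rule and the criterion. Section 3 proves optimality, and Section 4 gives the counterexample concerning singletons. Section 5 contains final remarks. The Appendix supplies the Wishart identities and the algebra for the correction term of MEC.

## 2 MEC and the Conditional Error Rate

We work under HK's conditions: either (A0) or (A1), together with (A2) and (A3).

- (A0) $n\to\infty$ and $p$ is bounded.
- (A1) $n,p\to\infty$ and $p/n\to c_0\in[0,1)$.
- (A2) $N_i/n\to\gamma_i>0$ for $i=1,2$, so that $\gamma_1+\gamma_2=1$.
- (A3) $\Delta^2=(\mu_1-\mu_2)'\Sigma^{-1}(\mu_1-\mu_2)$ is bounded.

For $j\in\mathcal J$, put

$$
k=\sharp(j),\qquad c=k/n,\qquad q=1-c,\qquad g=1/(\gamma_1\gamma_2)\ge4 .
$$

For large $n$, $q$ is bounded away from zero uniformly in $j$.

### 2.1 The rule and its conditional error

From now on, vectors and matrices are restricted to the coordinates in $j$, and we usually omit the argument $j$. The rule and the criterion are invariant under nonsingular linear transformations of these coordinates, so for each $j$ we standardize to $\Sigma=I_k$. Then $|\mu_1-\mu_2|$ is the Mahalanobis distance $\Delta(j)$ of the set $j$, and $\Delta(j)\le\Delta$.

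Put $d=\bar x_1-\bar x_2$, $Q(h)=h'S^{-1}h$, $D=Q(d)$ and $V=d'S^{-2}d$. The discriminant function is

$$
W(x)=d'S^{-1}\{x-\tfrac12(\bar x_1+\bar x_2)\}=\tfrac12\{Q(x-\bar x_2)-Q(x-\bar x_1)\}. \tag{2.1}
$$

The rule (2.6) of HK assigns $x$ to $\Pi_1$ when $W(x)>\alpha$, where $\alpha=(c/\gamma_2-c/\gamma_1)/(2q)$. Its conditional error is

$$
L=\frac12\Phi\Big(\frac{\alpha-W(\mu_1)}{\sqrt V}\Big)+\frac12\Phi\Big(\frac{W(\mu_2)-\alpha}{\sqrt V}\Big), \tag{2.2}
$$

where $\Phi$ is the standard normal distribution function, with density $\phi$.

By the Cauchy–Schwarz inequality, $|W(\mu_1)-W(\mu_2)|\le\Delta(j)\sqrt V$. Hence $|2L-1|$ is the normal probability of an interval of length at most $\Delta(j)$, and is at most $2\Phi(\Delta(j)/2)-1$. Therefore

$$
L\ge\Phi(-\Delta/2),\qquad |L-\tfrac12|\le\Delta(j)/4. \tag{2.3}
$$

### 2.2 The form of MEC

The criterion (2.11) of HK is

$$
\mathrm{MEC}=\Phi(w)+\frac1n\phi(w)T,\qquad w=\frac{cg-qD}{2\sqrt D}. \tag{2.4}
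$$

The correction $T$ is a continuous function of $(D,c)\in(0,\infty)\times[0,1)$, written out in Section 6.2.

One ingredient of $T$ is the bias coefficient of $qD-cg$ as an estimator of $\Delta(j)^2$, which HK denote by $\mathrm E[D_2]$. We write it as

$$
\mathrm E[D_2]=\{\Delta(j)^2+cg\}/q+2\theta cg. \tag{2.5}
$$

Their Section 2.2 displays this with $\theta=0$. Their Section 3.1 expands the same statistic, with $D_2=qE_2$, and the value of $\mathrm E[E_2]$ there gives $\theta=1$. We allow both values of $\theta$.

Define the positive quantities

$$
a=\frac{q\sqrt D}{2},\qquad \psi=\frac{g}{2n\sqrt D}=\frac{w+a}{k}.
$$

Collecting the terms of $T$, as is done in Section 6.2, gives the following deterministic statement.

**Lemma 2.1** *There is a constant $C$ such that, for all large $n$ and all $j$,*

$$
\Big|\mathrm{MEC}-\Phi(w)+\psi\Big\{1+\frac{(2-4\theta)w^2}{g}\Big\}\phi(w)\Big|\le\frac{C(1+a)}{n}.
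$$

## 3 Asymptotic Behavior of MEC

We use the conditions

- (C2) $\log\sharp(\mathcal J)=o(n)$;
- (C3) if $\theta=0$, then $\mathcal J$ contains $o(\sqrt n)$ sets with $k=1$.

Since $R(j)\le1$, the sum in (C1) is at least $\sharp(\mathcal J)(4n)^{-m}$. Thus (C1) implies (C2).

### 3.1 Uniform approximation of quadratic forms

We write $X\approx Y$, or $X=Y+o_p(1)$, if $\max_{j\in\mathcal J}|X(j)-Y(j)|\xrightarrow{p}0$. By uniform continuity, this relation is preserved by sums, products, square roots and quotients, provided that the terms are bounded and the denominators are bounded away from zero, uniformly in $j$ with probability tending to one.

If $X\sim\chi^2_\nu$ with $\nu\le n$, then $\mathrm E[e^{u(X-\nu)}]\le e^{2nu^2}$ for $|u|\le1/4$. Taking $u=\pm\varepsilon/4$ gives $\Pr(|X-\nu|>n\varepsilon)\le2e^{-n\varepsilon^2/8}$ for $0<\varepsilon\le1$. By (C2) and Bonferroni's inequality, any family $X(j)\sim\chi^2_{\nu(j)}$ with $\nu(j)\le n$ therefore satisfies

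$$
X/n\approx\nu/n, \tag{3.1}
$$

whatever the dependence between its members.

**Lemma 3.1** *Assume* (A0) *or* (A1)*, and* (C2)*. For each $j$, let $h\sim\mathcal N_k(\xi,\sigma^2I_k)$, $\sigma>0$, be independent of $S$, with $|\xi|$ and $n\sigma^2$ uniformly bounded. Put $\tau=|\xi|^2+k\sigma^2$. Then*

$$
h'S^{-1}h\approx\tau/q,\qquad h'S^{-2}h\approx\tau/q^3 .
$$

(Proof) Write $h=\xi+\sigma z$, so that $|h|^2=|\xi|^2+2\sigma\xi'z+\sigma^2|z|^2$. The variables $(\sigma\xi'z)^2$ and $\sigma^2|z|^2$ are bounded multiples of $\chi^2_1/n$ and $\chi^2_k/n$, respectively. Hence $|h|^2\approx\tau$ by (3.1). By Lemma 6.1 in the Appendix,

$$
h'S^{-1}h=\frac{|h|^2}{X_1/n},\qquad h'S^{-2}h=\frac{|h|^2(1+X_2/X_3)}{(X_1/n)^2},
$$

and (3.1) gives $X_1/n\approx X_3/n\approx q$ and $X_2/n\approx c$. Since $1+c/q=1/q$, the lemma follows. ■

We apply the lemma to $h=d$, for which $\tau\approx\Delta(j)^2+cg$. This gives

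$$
qD\approx\Delta(j)^2+cg,\qquad V\approx D/q^2. \tag{3.2}
$$

In particular, $D$ is uniformly bounded with probability tending to one, and the bound in Lemma 2.1 is $o_p(1)$.

Next take $h=\mu_i-\bar x_l$. Here $\tau\approx c/\gamma_l$ if $i=l$, and $\tau\approx\Delta(j)^2+c/\gamma_l$ otherwise. By (2.1) and (3.2),

$$
\alpha-W(\mu_1)\approx W(\mu_2)-\alpha\approx-\frac{\Delta(j)^2}{2q}\approx\frac{cg-qD}{2q}. \tag{3.3}
$$

### 3.2 Proof of optimality

Let $\hat j$ minimize MEC over $\mathcal J$, and put $M=\min\{\mathrm{MEC},1/2\}$. Since $\hat j$ also minimizes $M$, the first inequality in (2.3) gives

$$
0\le\frac{L(\hat j)}{\min_jL(j)}-1\le\frac{2\max_j|M(j)-L(j)|}{\Phi(-\Delta/2)}. \tag{3.4}
$$

It is therefore enough to prove the next lemma.

**Lemma 3.2** *Under* (A0) *or* (A1)*, and* (A2), (A3), (C2) *and* (C3)*, we have $M\approx L$.*

(Proof) Fix $\varepsilon>0$ and divide $\mathcal J$ according to the observed value of $D$.

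*Sets with $D\ge\varepsilon^2$.* Divide (3.3) by $\sqrt V\approx\sqrt D/q\ge\varepsilon$. Both arguments of $\Phi$ in (2.2) equal $w+o_p(1)$, and both are at most $o_p(1)$. Thus $L\approx\Phi(w)$ and $L\le1/2+o_p(1)$. Moreover, $T$ is bounded on compact sets, so $\mathrm{MEC}\approx\Phi(w)$ by (2.4). Hence $M\approx L$ on these sets.

*Sets with $D<\varepsilon^2$.* Here $\Delta(j)\le\varepsilon+o_p(1)$ by (3.2), so $|L-1/2|\le\varepsilon/4+o_p(1)$ by (2.3). We claim that

$$
\mathrm{MEC}\ge\tfrac12-a-o_p(1). \tag{3.5}
$$

As $a\le\varepsilon/2$, this gives $|M-L|\le\varepsilon+o_p(1)$ on these sets. Since $\varepsilon$ is arbitrary, the lemma then follows.

To prove (3.5), suppose first that $\theta=1$ or $k\ge2$. As $g\ge4$, we have $\psi\{1+(2-4\theta)w^2/g\}\le(w+a)(1+w^2/3)$. The function $F(x)=\Phi(x)-(x+x^3/3)\phi(x)$ is increasing, because $F'(x)=x^4\phi(x)/3$. Also $w>-a$ and $(1+w^2/3)\phi(w)\le\phi(0)<1/2$. Lemma 2.1 now yields

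$$
\mathrm{MEC}+o_p(1)\ge F(w)-a/2\ge F(-a)-a/2\ge\Phi(-a)-a/2\ge\tfrac12-a .
$$

Suppose finally that $\theta=0$ and $k=1$. Then $D=d^2/S$, where $d$ is independent of $S$ and has density $O(\sqrt n)$, and $\mathrm E[\sqrt S]\le1$. So, for each $\eta>0$,

$$
\Pr(\psi>\eta)=\Pr\{|d|<g\sqrt S/(2n\eta)\}=O(n^{-1/2})
$$

uniformly in $j$. By (C3), $\psi\approx0$ on these sets. Lemma 2.1 gives $\mathrm{MEC}\approx\Phi(w)\ge\Phi(-a)\ge1/2-a$, which proves (3.5). ■

With (3.4), this establishes the main result.

**Theorem 3.1** *Assume* (A0) *or* (A1)*, together with* (A2) *and* (A3)*. Assume* (C1)*, or more generally $\log\sharp(\mathcal J)=o(n)$. If $\theta=0$, assume also that $\mathcal J$ contains $o(\sqrt n)$ singletons. Then every minimizer $\hat j$ of* MEC *satisfies*

$$
\frac{L(\hat j)}{\min_{j\in\mathcal J}L(j)}\xrightarrow{p}1 .
$$

Both (C2) and (C3) hold automatically under (A0). They also hold for HK's nested family $\{\{1\},\{1,2\},\dots,\{1,\dots,p\}\}$.

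HK expand around the variance term $\{\Delta(j)^2+cg\}/q^3$. If this term is bounded away from zero on $\mathcal J$, then by (3.2) the second case of Lemma 3.2 is empty, with probability tending to one, for small $\varepsilon$. In that situation the proof needs neither Lemma 2.1 nor (C3), and uses only the continuity of $T$.

## 4 A Counterexample

We show that (C3) cannot be removed. Put

$$
G(x)=\Phi(x)-(x+x^3/2)\phi(x).
$$

Since $G'(x)=x^2(x^2-1)\phi(x)/2$, the minimum of $G$ on $[0,\infty)$ is $G(1)=0.4783\ldots$.

**Proposition 4.1** *Let $\theta=0$, $N_1=N_2$, $p=n/2$, $\Sigma=I_p$ and $\mu_1-\mu_2=(0.1,0,\dots,0)'$. Let $\mathcal J=\{\{1\},\dots,\{r\}\}$, where $r\le p$ and $\liminf r/\sqrt n>0$. Then* (A1)–(A3) *and* (C1) *hold, but* (1.1) *fails.*

(Proof) Conditions (A1)–(A3) are clear, and (C1) holds with $m=2$ by (2.3). By (2.2), (2.4), (3.2) and (3.3), both $L(\{1\})$ and $\mathrm{MEC}(\{1\})$ tend in probability to $\Phi(-0.05)=0.4800\ldots$. For $i\ge2$, (2.3) gives $L(\{i\})=1/2$.

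Choose $\eta\in(0,1)$ such that $G<0.479$ on $[1-\eta,1+\eta]$. We have $g=4$, and for $i\ge2$,

$$
\psi(\{i\})=\frac{\sqrt{n+2}}{n|t_i|},
$$

where the $t_i$ are independent Student variables with $n$ degrees of freedom. Each event $|\psi(\{i\})-1|\le\eta$ has probability of exact order $n^{-1/2}$. Hence one of them occurs with probability bounded away from zero.

For such an $i$, we have $a=O(1/n)$ and $w=\psi-a$, so Lemma 2.1 gives $\mathrm{MEC}(\{i\})=G(\psi)+o(1)$. Thus, with probability bounded away from zero, $\hat j\ne\{1\}$ and the ratio in (1.1) exceeds $1.04$. ■

Replacing $c=1/n$ by its limit $0$ does not repair the example. Formula (6.2) below then gives $\mathrm{MEC}(\{i\})=1/2-\psi\phi(0)+o(1)$ for the same $i$, which is smaller still.

The failure occurs only when the best candidate is little better than guessing. Indeed, for $\theta=0$ and $k=1$, Lemma 2.1 gives $\mathrm{MEC}\ge G(w)-a/2-o_p(1)$. We have $G(w)\ge G(1)$ if $w\ge0$, and $G(w)\ge\Phi(w)\ge1/2-a/2$ if $-a<w<0$. So, without (C3), inequality (3.5) holds with $G(1)$ in place of $1/2$. The proof of Lemma 3.2 then gives $\min\{\mathrm{MEC},G(1)\}\approx\min\{L,G(1)\}$. Consequently, Theorem 3.1 holds with no condition on singletons whenever $\Pr\{\min_jL(j)\le0.478\}\to1$.

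## 5 Concluding Remarks

We have derived the optimality of MEC from one lemma on quadratic forms and an elementary lower bound for the criterion. The second-order unbiasedness of MEC plays no part in the argument, and we have not re-examined it.

For $\theta=1$, Theorem 3.1 contains HK's optimality statement in full, and also covers the family of all nonempty subsets when $p=o(n)$. For $\theta=0$, it needs the condition on singletons, whose order $o(\sqrt n)$ is sharp by Proposition 4.1. Like HK's theorem, it does not cover the family of all subsets when $p/n\to c_0>0$.

## 6 Appendix

### 6.1 Two Wishart identities

Recall that $nS=Z'Z$, where $Z$ is an $n\times k$ matrix of independent standard normal variables, independent of the sample means.

**Lemma 6.1** *Let $k\le n$, and let $h\ne0$ be a random vector independent of $Z$. Then*

$$
h'(Z'Z)^{-1}h=\frac{|h|^2}{X_1},\qquad h'(Z'Z)^{-2}h=\frac{|h|^2}{X_1^2}\Big(1+\frac{X_2}{X_3}\Big),
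$$

*where $X_1\sim\chi^2_{n-k+1}$, $X_2\sim\chi^2_{k-1}$ and $X_3\sim\chi^2_{n-k+2}$. For $k=1$, we take $X_2=0$ and $X_3=n+1$.*

(Proof) The case $k=1$ is immediate. For $k\ge2$, condition on $h$ and rotate so that $h=|h|e_1$, where $e_1=(1,0,\dots,0)'$. This preserves the law of $Z$.

Write $Z=(y,Y)$, with $y$ the first column. Put $\beta=(Y'Y)^{-1}Y'y$ and $X_1=|y-Y\beta|^2\sim\chi^2_{n-k+1}$. The normal equations give $Z'Z(1,-\beta')'=X_1e_1$, that is,

$$
(Z'Z)^{-1}h=|h|\,(1,-\beta')'/X_1 .
$$

This proves the first identity, and the second with $|\beta|^2$ in place of $X_2/X_3$.

Given $Y$, the vector $z=(Y'Y)^{1/2}\beta$ is $\mathcal N_{k-1}(0,I)$, so it is independent of $Y$. The first identity, applied to $Y$ and $z$, gives $|\beta|^2=z'(Y'Y)^{-1}z=|z|^2/X_3$. Take $X_2=|z|^2$. ■

### 6.2 The correction term and the proof of Lemma 2.1

Put $b=cg$, $s=qD$, $t=s-b$ and $v=s/q^3$. Thus $t$ and $v$ are HK's $\widehat\Delta(j)^2$ and $\widehat V_0$. Averaging their (2.9) and (2.10) gives (2.4) with

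$$
T=\frac{h_U}{\sqrt v}-\frac{wh_V}{2v}-\frac{wh_1}{2v}+\frac{w(3-w^2)h_2}{8v^2}-\frac{(1-w^2)h_{12}}{2v^{3/2}}. \tag{6.1}
$$

Each $h$ is a coefficient of their function $H$, averaged over the two groups, minus the matching coefficient of their function $K$. We correct two evident misprints. Their $U_0$ in $K$ and in (2.9) is read as $U_\alpha$, as in (2.10). Their $c_2$, the slope of $v$ in $t$, is $q^{-3}$ rather than $q^3$.

Let $m_1=s/q+2\theta b$ and $m_2=2(t^2+2gt+gb)/q$ be the plug-in values of their $\mathrm E[D_2]$ and $\mathrm E[D_1^2]$. Using $\gamma_1+\gamma_2=1$, the coefficients are

$$
\begin{aligned}
h_U&=-\frac{t}{2q^2}+\frac{m_1}{2q}&&=\frac{(1+2\theta q)b}{2q^2},\\
h_V&=\frac{(c+3)t+(5-c)b}{q^4}-\frac{m_1}{q^3}&&=\frac{(c+2)s+2(1-\theta)qb}{q^4},\\
h_1&=\frac{t^2+gt+(g-2)b}{2q^3}-\frac{m_2}{4q^2}&&=-\frac{gt+2b}{2q^3},\\
h_2&=\frac{2(c+4)t^2+(c^2+3c+1)(4gt+2gb)}{q^7}-\frac{m_2}{q^6}&&=\frac{2(c+3)s^2}{q^7},\\
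h_{12}&=-\frac{2t^2+(c+1)gt}{q^5}+\frac{m_2}{2q^4}&&=\frac{s(g-t)}{q^5}.
\end{aligned}
$$

This completes the definition of MEC.

(Proof of Lemma 2.1) We have $s=4a^2/q$, $t=-4aw/q$, $b=4a(w+a)/q$ and $\sqrt v=2a/q^2$. The five terms of (6.1), with their signs, are therefore

$$
\frac{(1+2\theta q)(w+a)}{q},\qquad-\frac{(c+2)w}{2q}-\frac{(1-\theta)w(w+a)}{a},\qquad\frac{w\{2(w+a)-gw\}}{4a},
$$

$$
\frac{(c+3)w(3-w^2)}{4q},\qquad-(1-w^2)\Big(\frac g{4a}+\frac wq\Big).
$$

Their sum is

$$
T=-\frac{g+(2-4\theta)w^2}{4a}+\Big(\frac1q+2\theta\Big)a+\Big(\frac{c+5}{4q}+3\theta-\frac12\Big)w+\frac{w^3}{4}. \tag{6.2}
$$

Also, $g/(4a)=n\psi/q=n\psi+(w+a)/q$. Hence $T+n\psi\{1+(2-4\theta)w^2/g\}$ is a polynomial in $(w,a)$ with uniformly bounded coefficients, of degree at most three in $w$ and one in $a$. Since $|w|^l\phi(w)$ is bounded for $0\le l\le3$, the lemma follows from (2.4). ■
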